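# TRACE NORMS FOR DISTANCE COVARIANCE IN SYMMETRIC SPACES OF NONPOSITIVE CURVATURE

Claude

*Autonomous unpublished manuscript*

On a simply connected symmetric space of nonpositive curvature, the doubly centered distance operator is trace class for every distribution with finite first moment iff no irreducible factor has rank at least two. On the hyperbolic spaces, its trace norm is at most $\Lambda$ times the mean distance, up to an additive constant, and the least possible $\Lambda$ is the Cowling–Haagerup constant of the isometry group.

*MSC 2020 subject classifications:* Primary 62H20, 53C35; secondary 47B10, 43A85, 30L05

*Keywords and phrases:* Distance covariance, negative type, trace class, weak amenability, Schur multiplier

Let $\mu$ be a probability measure with finite first moment on a separable metric space $(\mathscr X,d)$. Following Lyons (2013), put

$$a_\mu(x):=\int d(x,y)\,d\mu(y),\qquad D(\mu):=\int a_\mu\,d\mu,$$

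and let $T_\mu$ be the operator on $L^2(\mu)$ with kernel

$$d_\mu(x,y):=d(x,y)-a_\mu(x)-a_\mu(y)+D(\mu).$$

This operator is Hilbert–Schmidt, and its eigenvalues govern the limit of sample distance covariance under independence. Jakobsen (2017, Remark 5.11) pointed out that their summability had not been established. Lyons (2018) proved it for spaces of negative type and used Paley graphs to build a space where it fails. We ask which behavior occurs in the classical nonpositively curved geometries, and how large the trace norm $\|T_\mu\|_1$ can be there in comparison with $D(\mu)$.

(i) By a **symmetric space** we mean a simply connected Riemannian symmetric space of nonpositive curvature, with its geodesic distance and a base point $o$. It is a Riemannian product of a Euclidean space and irreducible spaces of noncompact type, which we call its **irreducible factors**. The letter $C$ denotes finite constants that may depend on the space and may change from line to line.

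THEOREM 1. *Let $\mathscr X$ be a symmetric space.*

(a) *If no irreducible factor has rank at least two, then $\|T_\mu\|_1\le C\big(1+D(\mu)\big)$ for every $\mu$ with finite first moment.*

(b) *If some irreducible factor has rank at least two, then there are $\epsilon>0$ and $\mu$ such that $\int e^{\epsilon d(o,x)}\,d\mu(x)<\infty$ and $T_\mu$ is not trace class.*

(c) *In either case, there is $\kappa<\infty$ such that $T_\mu$ is trace class whenever $\int e^{\kappa d(o,x)}\,d\mu(x)<\infty$.*

For example, the positive definite $n\times n$ matrices with the affine-invariant metric fall under (a) when $n\le2$ and under (b) when $n\ge3$.

The irreducible spaces of rank one are the **hyperbolic spaces**. We attach to them the following numbers, where $n\ge2$:

| $\mathscr X$ | $\mathbf H^n_{\mathbb R}$ | $\mathbf H^n_{\mathbb C}$ | $\mathbf H^n_{\mathbb H}$ | $\mathbf H^2_{\mathbb O}$ |
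|---|---|---|---|---|
| $\Lambda$ | $1$ | $1$ | $2n-1$ | $21$ |

THEOREM 2. *On a hyperbolic space, every $\mu$ with finite first moment satisfies*

$$\|T_\mu\|_1\le\Lambda D(\mu)+C.$$

*If $\mu$ is also invariant under the isometries fixing $o$, then $\|T_\mu\|_1\ge\Lambda D(\mu)-C$.*

THEOREM 3. *On $\mathbf H^n_{\mathbb H}$ with $n\ge2$, every $\mu$ with finite first moment satisfies $\|T_\mu\|_1\le(2n-1)D(\mu)$. No smaller constant has this property.*

We do not know whether the additive constant in the upper bound can also be removed for $\mathbf H^2_{\mathbb O}$.

We check in (iii) that $\operatorname{tr}T_\mu=-D(\mu)$ whenever $T_\mu$ is trace class. Thus, Theorem 3 says that the positive eigenvalues of $T_\mu$ sum to at most $(n-1)D(\mu)$, whereas negative type would say that there are none.

Recall that $\operatorname{dcov}(\theta):=\int d_\mu(x,x')\,d_\nu(y,y')\,d\theta^2$ when $\theta$ has marginals $\mu$ and $\nu$. The original form of Theorem 2.7 of Lyons (2013) is valid on all the spaces of Theorem 1(a):

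COROLLARY 4. *Let $\mu$ and $\nu$ have finite first moments on spaces as in Theorem 1(a). Let $\theta_k$ be the empirical measure of $k$ independent samples from $\mu\times\nu$, and let $\lambda_i$ be the eigenvalues of $T_\mu\otimes T_\nu$. Then $\sum_i|\lambda_i|<\infty$, $\sum_i\lambda_i=D(\mu)D(\nu)$, and $k\operatorname{dcov}(\theta_k)\Rightarrow\sum_i\lambda_iZ_i^2$, with $Z_i$ independent standard normal.*

Indeed, Lyons (2018, item (iv)) gives the limit $\sum_i\lambda_i(Z_i^2-1)+D(\mu)D(\nu)$, and both traces and trace norms multiply under tensor products. The corollary concerns only the null distribution; we make no claim that $\operatorname{dcov}$ characterizes independence on these spaces.

(ii) Faraut and Harzallah (1974) proved that real and complex hyperbolic spaces have negative type and that quaternionic ones do not. In the first two cases, $\|T_\mu\|_1=D(\mu)$, so Theorem 2 is already known there. Apart from the Paley graph example, the closest negative result we know is due to Ma and Stepanov (2024). They show that the analogous operator for *squared* distance is not trace class on real projective spaces of odd dimension greater than one. That failure occurs on a compact space, while Theorem 1(c) shows that ours comes from the tails.

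The **Cowling–Haagerup constant** of a locally compact group is the infimum of those $\Lambda$ for which $1$ is a locally uniform limit of compactly supported continuous functions $\varphi$ whose kernels $\varphi(g^{-1}h)$ have Schur norm at most $\Lambda$. For the connected isometry groups of the hyperbolic spaces, its values are those in our table, the last two being due to Cowling and Haagerup (1989). For simple groups of higher rank, it is infinite; see Haagerup and Knudby (2015, Section 1) for the history. Hence for every irreducible space of noncompact type, Theorems 1 and 2 identify this constant with the purely metric quantity

$$\inf\Big\{\Lambda\,;\ \sup_\mu\big(\|T_\mu\|_1-\Lambda D(\mu)\big)<\infty\Big\}.$$

We do not use those group-theoretic results, but we borrow ideas from that subject. The coefficients in (vii) are another form of the computation that Cowling and Haagerup made on a nilpotent group. The sum over scales in (vi) is modeled on Ozawa (2008). The use of Legendre polynomials in (x) comes from Lafforgue (2008); it was applied to Schur multipliers by Lafforgue and de la Salle (2011) and Haagerup and de Laat (2013). The choice of origin in (viii) is the centering device of Hersch (1970).

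(iii) For Borel sets $S,S'$, the **Schur norm** $\|K\|_{S,S'}$ of a kernel $K$ is the infimum of $\sup_S\|\phi\|\cdot\sup_{S'}\|\psi\|$ over Borel maps $\phi,\psi$ into a separable Hilbert space such that $K(x,y)=\langle\phi(x),\psi(y)\rangle$ on $S\times S'$. Write $\|K\|_*$ when both sets are the whole space. This is a Banach algebra norm for pointwise multiplication, and the norm of an integral of kernels is at most the integral of their norms. See Pisier (2001, Chapter 5) for background. A function of one variable has Schur norm equal to its supremum norm.

A representation of $K$ as above factors the integral operator from $L^2(S',\mu)$ to $L^2(S,\mu)$ into two Hilbert–Schmidt operators. Its trace norm is therefore at most $\|K\|_{S,S'}\sqrt{\mu(S)\mu(S')}$.

Write $[K]$ for the operator whose kernel is $K$ doubly centered with respect to $\mu$, so that $T_\mu=[d]$. Double centering annihilates integrable functions of one variable, and for square-integrable kernels it is compression to the orthocomplement of the constants. Thus $\|[K]\|_1\le\|K\|_*$.

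The kernel $K_o(x,y):=d(x,y)-d(o,x)-d(o,y)$ is square integrable, since $K_o^2\le4\,d(o,x)\,d(o,y)$. Hence for every countable Borel partition $(S_i)$,

$$\|T_\mu\|_1\le\sum_{i,j}\|K_o\|_{S_i,S_j}\sqrt{\mu(S_i)\mu(S_j)}.\tag{1}$$

If $K(x,y)=\langle\phi(x),\phi(y)\rangle$ is positive definite with integrable diagonal, then centering $\phi$ shows that $[K]\ge0$, with trace

$$V(K):=\int K(x,x)\,d\mu(x)-\int K\,d\mu^2.$$

Finally, suppose that $T_\mu$ is trace class. Let $Q_\epsilon$ be conditional expectation with respect to a countable Borel partition into sets of diameter at most $\epsilon$. Then $Q_\epsilon\to I$ strongly as $\epsilon\to0$, so $\operatorname{tr}(Q_\epsilon T_\mu Q_\epsilon)\to\operatorname{tr}T_\mu$. The former trace is the sum of $\mu(S)^{-1}\int_{S\times S}d_\mu\,d\mu^2$ over the cells $S$ of positive measure. Since $d_\mu$ is 2-Lipschitz in each variable, this is within $2\epsilon$ of $\int d_\mu(x,x)\,d\mu(x)=-D(\mu)$. Therefore $\operatorname{tr}T_\mu=-D(\mu)$.

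(iv) Smooth kernels can be handled by the following standard observation.

LEMMA 5. *On a homogeneous Riemannian manifold of dimension $q$, every smooth kernel $K$ and every $R\in(0,1]$ satisfy*

$$\|K\|_*^2\le C\sup_x\sum_{i=0}^qR^{2i-q}\int|\nabla_y^iK(x,y)|^2\,dy.$$

PROOF. The sum is the square of a Hilbert norm of $K(x,\cdot)$. The Sobolev inequality, rescaled to a ball of radius comparable to $R$, shows that evaluation at $y$ is bounded for this norm, uniformly in $y$ and $R$. If $e_y$ represents that functional, then $K(x,y)=\langle K(x,\cdot),e_y\rangle$. $\square$

Let $\mathscr X$ be a symmetric space, and let $B_r$ be the closed ball of radius $r$ about $o$. Put $G_R:=e^{-d^2/R^2}$, so that

$$\sqrt\pi\,d=\int_0^\infty(1-G_R)\,dR.\tag{2}$$

In normal coordinates $v$ at $x$, we have $d(x,\cdot)^2=|v|^2$, and the metric tensor is $\big(\sinh(\operatorname{ad}v)/\operatorname{ad}v\big)^2\ge I$. Consequently, the volume density and each covariant derivative of $d(x,\cdot)^2$ grow at most exponentially. Also, $|\nabla d(x,\cdot)^2|=2d$. For $R\le1$ and $i\le\dim\mathscr X$, it follows that $R^i|\nabla_y^iG_R|\le Ce^{Cd/R-d^2/R^2}$. Lemma 5 gives

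$$\|G_R\|_*\le C\qquad(0<R\le1).\tag{3}$$

PROOF OF THEOREM 1(c). By (3), the part of (2) with $R\le1$ has finite Schur norm. The remainder is $\eta(d^2)$, where $\eta$ is smooth on $[0,\infty)$ with bounded derivatives of each positive order. Fix a smooth $\chi$ equal to $1$ on $[0,4]$ and to $0$ on $[9,\infty)$. For $r\ge1$, apply Lemma 5 with $R=1$ to $\eta(d^2)\chi(d^2/r^2)$. We obtain $\|K_o\|_{B_r,B_r}\le Ce^{Cr}$. Now use (1) with annuli $S_i$ of width one. Since $\mu(S_i)=O(e^{-\kappa i})$, the sum converges if $\kappa>2C$. $\square$

(v) From here through (viii), $\mathscr X$ is either $\mathbf H^n_{\mathbb H}$, with $(\ell,m):=(1,2n-2)$, or $\mathbf H^2_{\mathbb O}$, with $(\ell,m):=(3,4)$. Rescaling the metric affects only the constants $C$, so we take the curvature to range over $[-4,-1]$.

Realize $\mathscr X$ as the open unit ball of $\mathbb H^n$ or $\mathbb O^2$, with $o=0$. For points $x,y$, put $s:=|x|^2$, $t:=|y|^2$, and $\sigma:=|x|^2|y'|^2$, where $y'$ is the projection of $y$ on the quaternionic or octonionic line through $x$. Then $(x\cdot y)^2\le\sigma\le st$, where the dot is the real inner product. Let $w$ be a complex number with $\operatorname{Re}w=x\cdot y$ and $|w|^2=\sigma$. The distance is given by

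$$u:=\frac1{\cosh^2d}=\frac{(1-s)(1-t)}{|1-w|^2};$$

see, for example, Flynn, Lu and Yang (2021, Section 2.1).

Define $M:=-\log|1-w|$. Then $d=L+E$, where

$$L:=\log\cosh d=\tfrac12M(x,x)+\tfrac12M(y,y)-M(x,y)\tag{4}$$

and

$$E:=\log\big(1+\sqrt{1-u}\big)=\log2-\sum_{p\ge1}b_pu^p,\qquad b_p:=\frac1{2p\,4^p}\binom{2p}p.\tag{5}$$

Here, $b_1=1/4$ and $\sum_pb_p=\log2$. Since $0\le M(x,x)\le2\,d(o,x)$, we have

$$T_\mu=-[M]+[E],\qquad D(\mu)-\log2\le V(M)=\int L\,d\mu^2\le D(\mu).\tag{6}$$

Write $(a)_i:=a(a+1)\cdots(a+i-1)$. Define the Gegenbauer kernels $U_k$ and their normalizations $Y_k$ by

$$|1-\lambda w|^{-2\ell}=\sum_{k\ge0}U_k\lambda^k\quad(0\le\lambda\le1),\qquad Y_k:=\frac{k!}{(2\ell)_k}U_k.$$

They satisfy $|Y_k|\le\sigma^{k/2}$, and $Y_k=w^k$ when $w$ is real. Put

$$J_{k,j}:=\sum_{i=0}^j\frac{(-j)_i(j+k+m+\ell)_i}{i!\,(m)_i}(st)^{j-i}(st-\sigma)^i,\qquad\Phi_{k,j}:=J_{k,j}Y_k.$$

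We use the following result of Johnson and Wallach (1977) and Johnson (1976); the octonionic formulas are also displayed in Christ, Liu and Zhang (2014, Section 3). The space $L^2$ of the unit sphere is an orthogonal sum of subspaces $\mathscr H_{k,j}$, indexed by $k,j\ge0$, and the reproducing kernel of $\mathscr H_{k,j}$ is a positive multiple of the restriction of $\Phi_{k,j}$ to the sphere.

Since $\Phi_{k,j}$ is homogeneous of degree $k+2j$ in each variable, it is positive definite on the ball, with $\Phi_{k,j}(x,x)=s^{k+2j}$. In particular, each $U_k$ is positive definite. Therefore so is $u^\ell$, whence $\|u^\ell\|_*=1$. Also, $\|\sigma\|_*<\infty$, since $\sigma$ is a linear combination of $st$ and $\Phi_{0,1}$.

(vi) We next bound the other powers of $u$.

LEMMA 6. *If $\operatorname{Re}z>0$, then $\|u^z\|_*\le C\,\Gamma(2\operatorname{Re}z)/|\Gamma(z)|$. Furthermore, $\|E\|_*<\infty$ and $\sup_{R>0}\|G_R\|_*<\infty$.*

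PROOF. We use horospherical coordinates, as in Anker, Damek and Yacoub (1996). They identify $\mathscr X$ with $\mathscr N\times(0,\infty)$, where $\mathscr N$ is a two-step nilpotent group with exponential coordinates $(v,\zeta)$ and $\zeta$ is central. For $x=(g,a)$, $y=(g',a')$, and $g^{-1}g'=(v,\zeta)$, we have

$$u=4aa'/\rho^2,\qquad\rho^2:=\big(a+a'+|v|^2/4\big)^2+|\zeta|^2.$$

The dilation $\delta_h(v,\zeta,a):=(\sqrt h\,v,h\zeta,ha)$ multiplies $\rho$ by $h$.

The kernel $W:=e^{a+a'-\rho^2}$ equals $\Theta\big((g,-a)^{-1}(g',a')\big)$ for a Schwartz function $\Theta$ on the group $\mathscr N\times\mathbb R$. To obtain $\Theta$, multiply $\exp\big(b-(b+|v|^2/4)^2-|\zeta|^2\big)$ by a smooth function of $b$ equal to $0$ for $b\le-1$ and to $1$ for $b\ge0$. Left-invariant vector fields have polynomial coefficients, so Lemma 5 for a left-invariant metric gives $\|W\|_*<\infty$.

With $\varphi(a):=(2a)^ze^{-a}$, Euler's integral yields

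$$u^z(x,y)=\frac2{\Gamma(z)}\int_0^\infty\varphi(ha)\,\varphi(ha')\,W(\delta_hx,\delta_hy)\,\frac{dh}h.$$

Represent $W$ in a Hilbert space $H$. The integral is then an inner product in $L^2(dh/h;H)$. Since $\int|\varphi(ha)|^2\,dh/h=\Gamma(2\operatorname{Re}z)$, the first assertion follows.

Together with $\|u^\ell\|_*=1$, this bounds $\|u^p\|_*$ uniformly over positive integers $p$. Thus $\|E\|_*<\infty$ by (5).

For the last assertion, we may assume $R\ge1$ by (3). Take $z:=(1+i\tau)/(2R)$ with $\tau$ real. Then

$$\frac{\Gamma(1/R)}{|\Gamma(z)|}=\frac{R|z|\,\Gamma(1+1/R)}{|\Gamma(1+z)|}\le Ce^{C|\tau|}.$$

Hence $e^{-(1+i\tau)d/R}=u^ze^{-2zE}$ has Schur norm at most $Ce^{C|\tau|}$. Insert this bound in

$$G_R=\frac1{2\sqrt\pi}\int_{\mathbb R}e^{(1+i\tau)^2/4}\,e^{-(1+i\tau)d/R}\,d\tau.\qquad\square$$

(vii) The main step is to split $M$ into positive definite kernels that are nearly equal pointwise, yet belong to orthogonal families of spherical harmonics. Put

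$$(c_0,c_1):=(n,1-n)\ \text{ if }\ell=1,\qquad(c_0,c_1,c_2,c_3):=(6,-9,5,-1)\ \text{ if }\ell=3.$$

In both cases, $\sum_jc_j=1$ and $\sum_j|c_j|=\Lambda$.

PROPOSITION 7. *There are polynomials $p_0,\dots,p_\ell$ such that the positive definite kernels*

$$A_j:=\sum_{k\ge1}\frac{p_j\big(k(1-s)\big)\,p_j\big(k(1-t)\big)}{c_j^2\,k}\,\Phi_{k,j}$$

*satisfy*

$$\Big\|M-\sum_jc_jA_j\Big\|_*<\infty\qquad\text{and}\qquad\sup_{x,y}|A_j-M|<\infty\quad(0\le j\le\ell).$$

PROOF. Gegenbauer's connection formula (Andrews, Askey and Roy, 1999, Section 7.1) says that

$$|1-w|^{-2z}=\sum_{k,i\ge0}\frac{(k+\ell)(z)_{k+i}(z-\ell)_i}{(\ell)_{k+i+1}\,i!}\,\sigma^iU_k.$$

Differentiate at $z=0$ to get

$$M=\frac{(\ell-1)!}2\sum_{k\ge0}(k+\ell)U_k\sum_{i=0}^\ell\binom\ell i\frac{(-\sigma)^i}{(k+i)_{\ell+1}},\tag{7}$$

with the term $k=i=0$ omitted. The series converges absolutely. The terms with $k=0$ form a polynomial in $\sigma$, which has finite Schur norm and may be ignored.

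For $k\ge1$, the inner sum equals $\frac1{\ell!}\int_0^1\lambda^{k-1}(1-\lambda)^\ell(1-\lambda\sigma)^\ell\,d\lambda$. Expand using $1-\lambda\sigma=(1-\lambda)+\lambda(1-\sigma)$. The $k$th term of (7) becomes $Q_kY_k/k$, where

$$Q_k:=\frac{k+\ell}{k+2\ell}\sum_{i=0}^\ell g_i\,(k)_i(1-\sigma)^i,\qquad g_i:=\binom\ell i\frac{(2\ell-i)!}{(2\ell)!}.$$

The polynomial $g(\xi):=\sum_ig_i\xi^i$ is $1+\xi/2$ if $\ell=1$, and $1+\xi/2+\xi^2/10+\xi^3/120$ if $\ell=3$.

For each $k$, introduce the variables

$$\alpha:=k(1-s),\qquad\beta:=k(1-t),\qquad\gamma:=k(st-\sigma),\qquad\xi:=k(1-\sigma).$$

Thus $0\le\alpha,\beta,\gamma\le\xi=\alpha+\beta+\gamma-\alpha\beta/k$. For polynomials in $\alpha,\beta,\gamma$ of degree bounded in $k$, let $\approx$ mean that corresponding coefficients differ by $O(1/k)$. Then

$$Q_k\approx g(\alpha+\beta+\gamma),\qquad J_{k,j}\approx h_j(\gamma):=\sum_{i=0}^j\frac{(-j)_i\,\gamma^i}{i!\,(m)_i}.$$

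Define $p_j$ by $g(\alpha+\gamma)=\sum_{j=0}^\ell p_j(\alpha)h_j(\gamma)$. We claim that $p_j(0)=c_j$. If $\ell=1$, this is the identity

$$1+\frac\gamma2=n-(n-1)\Big(1-\frac\gamma{2n-2}\Big).$$

If $\ell=3$, it is the identity

$$g(\gamma)=6-9\Big(1-\frac\gamma4\Big)+5\Big(1-\frac\gamma2+\frac{\gamma^2}{20}\Big)-\Big(1-\frac{3\gamma}4+\frac{3\gamma^2}{20}-\frac{\gamma^3}{120}\Big).$$

As a polynomial in $\gamma$, $J_{k,j}$ has degree $j$. Its leading coefficient does not involve $\alpha$ or $\beta$, never vanishes, and has a nonzero limit. Successive elimination of $\gamma^\ell,\dots,\gamma^0$ therefore gives

$$Q_k=\sum_{j=0}^\ell p_{k,j}(\alpha,\beta)J_{k,j},\qquad p_{k,j}\approx p_j(\alpha+\beta).$$

Now $p_j(\alpha+\beta)-p_j(\alpha)p_j(\beta)/c_j$ vanishes when $\alpha=0$ or $\beta=0$, so it is divisible by $\alpha\beta$. It follows that $M-\sum_jc_jA_j$ is, apart from the ignored terms, a finite sum of kernels

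$$\sum_{k\ge1}\epsilon_k\,\alpha^a\beta^b\,\Phi_{k,j},$$

in each of which either $\epsilon_k=O(k^{-2})$, or else $\epsilon_k=O(k^{-1})$ and $a,b\ge1$. Since $\Phi_{k,j}$ is positive definite and $\Phi_{k,j}(x,x)\le e^{-\alpha}$, the squared Schur norm of such a kernel is at most

$$\sup_s\sum_k|\epsilon_k|\alpha^{2a}e^{-\alpha}\cdot\sup_t\sum_k|\epsilon_k|\beta^{2b}e^{-\beta}.$$

This is plainly finite in the first case. In the second, it is finite because

$$\sup_{\delta>0}\sum_{k\ge1}\frac{(k\delta)^i}k\,e^{-k\delta/2}<\infty\qquad(i\ge1).\tag{8}$$

This proves the first assertion.

For the second assertion, the polynomial $c_j^{-2}p_j(\alpha)p_j(\beta)J_{k,j}-Q_k$ has bounded coefficients, degree at most some fixed $q$, and constant term $O(1/k)$. Its absolute value is thus at most $C(k^{-1}+\xi+\xi^q)$. Multiply by $|Y_k|/k\le e^{-\xi/2}/k$, sum over $k$, and apply (8). $\square$

PROOF OF THEOREM 2. The real and complex cases were noted in (ii). In the others, (6), Lemma 6, and Proposition 7 give

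$$\Big\|T_\mu+\sum_jc_j[A_j]\Big\|_1\le C.$$

Each $[A_j]$ is positive, and its trace $V(A_j)$ is within $C$ of $V(M)$, hence within $C$ of $D(\mu)$. The upper bound follows.

Suppose that $\mu$ is invariant under the isometries fixing $o$. Given $|x|>0$, the direction $x/|x|$ is then uniform. The range of $[A_j]$ lies in the closed span of the functions $f(|x|)v(x/|x|)$, with $f(0)=0$, $v\in\mathscr H_{k,j}$, and $k\ge1$. These spaces are orthogonal for distinct $j$, whence

$$\Big\|\sum_jc_j[A_j]\Big\|_1=\sum_j|c_j|\,V(A_j).$$

This gives the lower bound. $\square$

If $\mu$ is uniform on the sphere $|x|^2=s$, then $\int A_j\,d\mu^2=0$, so $D(\mu)=-\log(1-s)+O(1)$. Letting $s\to1$ shows that $\Lambda$ cannot be decreased, whatever additive constant is allowed.

(viii) We now prove Theorem 3. Optimality was just shown, so it remains to remove the additive constant. Here $\ell=1$ and $U_k=(k+1)Y_k$, and (7) reads

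$$M=\frac12\sum_{k\ge1}\frac{U_k}k-\frac12\sum_{k\ge0}\frac{\sigma U_k}{k+2}.$$

Choose the origin to minimize $y\mapsto\int L(x,y)\,d\mu(x)$. A minimizer exists because $L\ge d-\log2$. The gradient of $L(x,\cdot)$ at $0$ is $-x$, and we may differentiate under the integral because $L$ is 1-Lipschitz. Thus $\int x\,d\mu(x)=0$, whence

$$\int\operatorname{Re}w\,d\mu^2=0.\tag{9}$$

The kernel

$$N:=\frac12\sum_{k\ge0}\Big(\frac\sigma{k+2}-\frac{st}{k+2n}\Big)U_k=(n-1)\sum_{k\ge0}\frac{k+1}{(k+2)(k+2n)}\,\Phi_{k,1}$$

is positive definite, and $N(x,x)\le(n-1)M(x,x)$ is integrable. We have

$$M+N+\frac u4=\frac{1-s-t}4+\frac{n-1}{4n}\,st+\frac12\sum_{k\ge1}\Big(\frac1k-\frac{st}{k+2n}+\frac{(1-s)(1-t)}2\Big)U_k.$$

The coefficient in parentheses is a symmetric bilinear form in $(1,s)$ and $(1,t)$. Its matrix has a positive upper left entry and determinant $(n-1)/\big(k(k+2n)\big)>0$. Since centering annihilates $1-s-t$, we obtain $[M+N+u/4]\ge0$. Every $u^p$ is positive definite as well, so (5) and (6) give $[N]-T_\mu\ge0$. Therefore

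$$\|T_\mu\|_1\le\operatorname{tr}\big([N]-T_\mu\big)+\operatorname{tr}[N]=D(\mu)+2V(N).$$

Since $V(M)\le D(\mu)$, it suffices to prove that $V(F)\ge0$ for $F:=(n-1)M-N$.

Put $r:=\sqrt{st}$ and

$$f(a):=(n-1)(2n-1)\sum_{k\ge1}\frac{a^k}{k(k+2n-2)}.$$

Collecting powers of $s$ shows that $F(x,x)=f(s)$. We claim that

$$F(x,y)\le f(r)+\operatorname{Re}w.\tag{10}$$

The coefficients of $f$ are positive, so $2f(r)\le f(s)+f(t)$. Thus (9) and (10) imply $V(F)\ge0$.

To prove (10), use the generating function of $U_k$ to write

$$F=\frac12\int_0^1\left(\frac{n-1-n\sigma\lambda^2+r^2\lambda^{2n}}{1-2\lambda\operatorname{Re}w+\lambda^2\sigma}-(n-1)\right)\frac{d\lambda}\lambda.$$

The numerator is nonnegative, since $\sigma\le r^2\le1$ and $0\le n\lambda^2-\lambda^{2n}\le n-1$. For fixed $\sigma$ and $r$, the expression is therefore convex in $\operatorname{Re}w\in[-\sqrt\sigma,\sqrt\sigma]$. Hence it is enough to check (10) for real $w\in[-r,r]$. In that case $U_k=(k+1)w^k$ and $\sigma=w^2$, so

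$$F=f(w)+\frac{r^2-w^2}2\,I(w),\qquad I(w):=\sum_{k\ge0}\frac{k+1}{k+2n}\,w^k=\int_0^1\frac{\lambda^{2n-1}\,d\lambda}{(1-\lambda w)^2}.$$

The quadratic coefficient of $f$ is at least $1/(4n)$, whence

$$f(|w|)+\frac{r^2-w^2}{4n}\le f(r).$$

If $w\ge0$, then $I(w)\le1/(2n)+w/(1-w)$, and so

$$F\le f(r)+\frac{(1-w^2)w}{2(1-w)}\le f(r)+w.$$

If $w<0$, then $I(w)\le1/(2n)$ and $f(w)\le f(|w|)-2(n-1)|w|\le f(|w|)+w$. Again $F\le f(r)+w$. This proves (10) and Theorem 3. $\square$

(ix) We turn to Theorem 1(a). The distance in a Riemannian product is not the sum of the distances in its factors, but the kernels $G_R$ do multiply.

First consider either space of (v). Put $b(x,y):=d(x,y)-d(o,y)$. We claim that

$$\|b\|_{B_r,\mathscr X}\le Cr\qquad(r\ge1).\tag{11}$$

By (4),

$$b(x,y)=\tfrac12M(x,x)-M(x,y)+E(x,y)-E(o,y).$$

By Lemma 6 and Proposition 7, we need only bound each $A_j$. For $x\in B_r$, we have $1-s\ge\cosh^{-2}r$. Estimating the terms of $A_j$ separately gives

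$$\|A_j\|_{B_r,\mathscr X}\le C\sum_{k\ge1}\frac1k\exp\Big(-\frac k{4\cosh^2r}\Big)\le Cr,$$

as claimed.

Next, we claim that for $1\le r\le r'$ and $R\ge r$,

$$\big\|G_R(x,y)-G_R(o,y)\big\|_{B_r,B_{r'}}\le C\,\frac rR\min\Big\{1,\frac{r'}R\Big\}.\tag{12}$$

With $\varphi(a):=e^{-a^2}$, the difference equals

$$\sum_{i\ge1}\frac{\varphi^{(i)}\big(d(o,y)/R\big)}{i!}\Big(\frac{b(x,y)}R\Big)^i.$$

The first term obeys (12) by (11) and the bound $|\varphi'(a)|\le2\min\{1,a\}$ for $a\ge0$. Cauchy's estimate gives $|\varphi^{(i)}(a)|/i!\le e^{h^2}h^{-i}$ for all real $a$ and all $h>0$. Take $h$ to be twice the constant in (11). The remaining terms then have total norm at most $C(r/R)^2$, which also obeys (12).

Now let $\mathscr X$ be as in Theorem 1(a). It is a product of lines and hyperbolic spaces. After rescaling, each of these embeds isometrically in a space of (v). Thus each factor satisfies (11), hence (12), as well as $\sup_R\|G_R\|_*<\infty$. The last bound passes to the product by multiplication. So does (12), on changing the coordinates of $x$ to those of $o$ one at a time.

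Integrating in (2), we obtain for $1\le r\le r'$ that

$$\|K_o\|_{B_r,B_{r'}}\le C\Big(r+\int_r^{r'}\frac rR\,dR+\int_{r'}^\infty\frac{rr'}{R^2}\,dR\Big)\le Cr\Big(1+\log\frac{r'}r\Big).$$

Let $S_0:=B_1$ and $S_i:=B_{2^i}\setminus B_{2^{i-1}}$ for $i\ge1$, and put $m_i:=2^i\mu(S_i)$. By (1) and the symmetry of $K_o$,

$$\|T_\mu\|_1\le C\sum_{i,j}\frac{1+|i-j|}{2^{|i-j|/2}}\sqrt{m_im_j}\le C\sum_im_i\le C\big(1+a_\mu(o)\big).$$

By homogeneity, $C$ does not depend on $o$. Choose $o$ with $a_\mu(o)\le D(\mu)$. $\square$

(x) It remains to prove Theorem 1(b). A real simple Lie algebra of real rank at least two contains $\mathfrak{sl}(3,\mathbb R)$ or $\mathfrak{sp}(4,\mathbb R)\cong\mathfrak{so}(2,3)$ (Margulis, 1991, Proposition I.1.6.2). A Cartan decomposition of a semisimple subalgebra extends to one of the whole algebra (Mostow, 1955). Therefore $\mathscr X$ contains a totally geodesic copy of the symmetric space of $\mathrm{SL}(3,\mathbb R)$ or of $\mathrm{SO}_0(2,3)$, up to scale. Geodesics in $\mathscr X$ are unique, so the inclusion preserves distances. It suffices to treat these two spaces.

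In each, $d(o,go)$ is a constant times the Euclidean norm of the logarithms of the singular values of $g$. Take the constant to be $1$ in the first case. In the second, where the singular values other than a single $1$ come in reciprocal pairs, take it to be $1/\sqrt2$. Then $d(o,go)\ge\log\|g\|$ in both cases.

For $\omega$ in the unit sphere $\mathbb S^2\subset\mathbb R^3$, define symmetric matrices in the Lie algebra as follows. In the first case, let

$$\Sigma_\omega=\Sigma'_\omega:=(3\omega\omega^{\mathsf T}-I)/2.$$

In the second, write $\mathbb R^5=\mathbb R^2\oplus\mathbb R^3$, take an orthonormal basis $e_1,e_2$ of $\mathbb R^2$, and let

$$\Sigma_\omega:=e_1\omega^{\mathsf T}+\omega e_1^{\mathsf T},\qquad\Sigma'_\omega:=e_2\omega^{\mathsf T}+\omega e_2^{\mathsf T}.$$

The points $x_r(\omega):=e^{-r\Sigma_\omega}o$ and $y_r(\omega):=e^{r\Sigma'_\omega}o$ lie in $B_{2r}$. By equivariance under $\mathrm{SO}(3)$, there is a continuous function $f_r$ with

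$$d\big(x_r(\omega),y_r(\omega')\big)=f_r(\omega\cdot\omega').$$

If $\omega\perp\omega'$, then $\Sigma_\omega$ and $\Sigma'_{\omega'}$ commute. Computing the eigenvalues of their sum gives $f_r(0)=r\sqrt{3/2}$ in the first case and $f_r(0)=r\sqrt2$ in the second.

If $\omega\cdot\omega'=\delta>0$, then the two matrices have unit eigenvectors of eigenvalue $1$ whose inner product is at least $\delta/2$. These are $\omega,\omega'$ in the first case and $(e_1+\omega)/\sqrt2$, $(e_2+\omega')/\sqrt2$ in the second. Therefore

$$f_r(\delta)\ge\log\big\|e^{r\Sigma_\omega}e^{r\Sigma'_{\omega'}}\big\|\ge2r+\log(\delta/2).$$

For $r\ge6$, the number $\delta_r:=2e^{-r/4}$ is at most $1/2$, and

$$f_r(\delta_r)-f_r(0)\ge r/3.\tag{13}$$

Give $\mathbb S^2$ its uniform probability measure. The operator with kernel $f_r(\omega\cdot\omega')$ acts on the $(2k+1)$-dimensional space of spherical harmonics of degree $k$ by a scalar $\widehat f_r(k)$. Its trace norm on the functions of mean zero is

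$$t_r:=\sum_{k\ge1}(2k+1)\,|\widehat f_r(k)|.$$

If $t_r<\infty$, then $f_r=\sum_{k\ge0}(2k+1)\widehat f_r(k)P_k$ uniformly, where $P_k$ are the Legendre polynomials.

On $[-1/2,1/2]$, we have $|P_k|\le Ck^{-1/2}$ (Szegő, 1975, Theorem 7.3.3). The identity $(1-a^2)P_k'(a)=k\big(P_{k-1}(a)-aP_k(a)\big)$ then gives $|P_k'|\le Ck^{1/2}$ there. Hence for $k\ge1$ and $0\le\delta\le1/2$,

$$|P_k(\delta)-P_k(0)|\le C\min\{k^{-1/2},k^{1/2}\delta\}\le C\sqrt\delta.$$

It follows from (13) that $t_r\ge re^{r/8}/C$, a bound that holds trivially if $t_r=\infty$.

Let $\Omega$ be the disjoint union of two copies of $\mathbb S^2$ for each integer $r\ge6$. Give each of these two copies the uniform measure of mass $\pi_r$, where $\pi_r$ is proportional to $e^{-r/8}$ and the total mass is one. Map the two copies to $\mathscr X$ by $x_r$ and $y_r$, and let $\mu$ be the image measure. Then $\int e^{\epsilon d(o,x)}\,d\mu(x)<\infty$ for $\epsilon<1/16$.

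Pullback is an isometry $\iota:L^2(\mu)\to L^2(\Omega)$, and the kernel of $\iota T_\mu\iota^*$ is the pullback of $d_\mu$. Consider the block of this operator between the mean-zero functions on the two spheres of index $r$. The centering terms contribute nothing to that block, so its trace norm is $\pi_rt_r$. Thus $\|T_\mu\|_1\ge\pi_rt_r\ge r/C$ for every $r\ge6$, and $T_\mu$ is not trace class. $\square$
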